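# The Learning Curve of the Multi-Class Kernel Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel has multi-class margin $\gamma$ when every point is, on average, more similar by $\gamma$ to its own class than to any other. We determine the minimax error under this condition. With $c$ equiprobable classes and $M$ points, of which $m\ge c/\gamma$ are labeled, it is of order
$$e^{-\Theta(\gamma m/c)}+\frac{c^2}{\gamma^2mM}\,e^{-\Theta(\gamma^2M/c)}.$$
Thus order $1/\gamma$ labels per class suffice, whereas earlier guarantees require $1/\gamma^2$, as does the SVM in the worst case. Without unlabeled data, the error then falls as $1/m^2$. With enough unlabeled data, every further $O(1/\gamma)$ labels per class halve it. Learning the kernel from $p$ base kernels adds $(\log p)/(\gamma^2m)$, which is optimal for large $p$. A polynomial-time algorithm attains these rates. The method extends to every distribution separable with geometric margin $\rho$: it multiplies the classical bound $1/(\rho^2m)$ by an explicit vanishing factor, which we also prove optimal.

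## 1. Introduction

Many methods for learning kernels rely on a measure of kernel quality that can be computed without training a classifier. For multi-class problems, Cortes, Mohri & Rostamizadeh (2013) proposed the *multi-class kernel margin*. They showed that a large kernel margin implies the existence of an accurate predictor, and used it as a constraint in their M³K algorithm. For normalized kernels, however, the constraint does not lower their generalization bound, and their paper closes by asking for a finer analysis of algorithms based on this quantity. Later work, such as Lei et al. (2015), improved the dependence of multi-class bounds on the number of classes but did not use the kernel margin. How much data does a large kernel margin save?

The best guarantee we know is that of Balcan & Blum (2006), whose *strongly good* similarity functions are the binary case of the notion. Its multi-class form also appears in Balcan et al. (2008) as *average attraction*. The guarantee comes from estimating the average similarities to within $\gamma$, which takes order $1/\gamma^2$ labels per class. The analysis of the kernel mean classifier by van Rooyen et al. (2015) leads to the same order, and so does the perceptron bound (Novikoff, 1962). This order is necessary for estimating a kernel mean to within $\gamma$ (Tolstikhin et al., 2017), so it might appear optimal.

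A related line of work assumes that the population minimizer of a regularized risk classifies with a margin, and derives exponential rates (Koltchinskii & Beznosova, 2005; Pillaud-Vivien et al., 2018; Vigogna et al., 2022). These results allow bounded label noise. They take effect once the sample determines that minimizer to within its margin. Exponential rates are also known in semi-supervised learning, when unlabeled data identify mixture components or density clusters (Castelli & Cover, 1995; Rigollet, 2007).

We show that accurate classification is possible long before such estimates are accurate, and we determine the whole learning curve (Theorems 1 and 3). For one kernel and a small target error $\epsilon\ge\gamma^2$, the number of labels needed is
$$\Theta\Big(\frac{c}{\gamma\sqrt\epsilon}\Big)\ \text{ without unlabeled data},\qquad \Theta\Big(\frac c\gamma\log\frac1\epsilon\Big)\ \text{ with enough unlabeled data}.$$
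We then extend the result to general regularized kernel machines (Theorems 2 and 4). If the population SVM with regularization parameter $\lambda$ has constant functional margin and geometric margin $\rho$, the optimal error for $m\gtrsim1/\lambda$ is of order
$$\frac1{\rho^2m}\Big[e^{-\Theta(\lambda m)}+\frac{e^{-\Theta(\lambda\rho^2M)}}{\lambda M}\Big].$$
Every distribution that is separable with a margin satisfies this assumption for some $\lambda>0$. None of the bounds involves a dimension, a density or a spectral assumption.

## 2. Preliminaries

Let $D$ be a distribution over $\mathcal X\times\mathcal Y$, where $\mathcal Y=\{1,\dots,c\}$, with class probabilities $\pi_y$. The learner receives $m\ge1$ labeled points and $u\ge0$ unlabeled points, all drawn independently from $D$. We write $M=m+u$. The error of $f\colon\mathcal X\to\mathcal Y$ under a distribution $Q$ is $R_Q(f)=\Pr_Q[f(x)\ne y]$, and $R=R_D$. The letters $a$ and $C$ denote positive universal constants whose values may change between occurrences.

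We are given $p$ positive semi-definite (PSD) kernels with $K_k(x,x)\le1$ and measurable feature maps $\Phi_k$ into separable Hilbert spaces. For $\mu$ in the simplex $\Delta_1\subset\mathbb R^p$, let $K_\mu=\sum_k\mu_kK_k$. For an array of vectors $W=(w_{k,y})$, with rows $W_k$, define
$$h_{\mu,W}(x,y)=\sum_k\mu_k\langle w_{k,y},\Phi_k(x)\rangle,\qquad \|W\|_\mu^2=\sum_k\mu_k\sum_y\|w_{k,y}\|^2 .$$
This hypothesis predicts a class of largest score. Its margin is
$$\rho_{\mu,W}(x,y)=h_{\mu,W}(x,y)-\max_{y'\ne y}h_{\mu,W}(x,y').$$
When $p=1$ we omit $k$ and $\mu$, and write $W\Phi(x)\in\mathbb R^c$ for the score vector.

## 3. Multi-class kernel margin

**Definition 1** (Cortes et al., 2013). *The kernel margin of $K$ at $(x,y)$ is*
$$\gamma_K(x,y)=\mathrm E[K(x,x')\mid y'=y]-\max_{\bar y\ne y}\mathrm E[K(x,x')\mid y'=\bar y],\qquad (x',y')\sim D .$$

Let $W^*$ be the array of class means, $w^*_{k,y}=\mathrm E[\Phi_k(x')\mid y'=y]$. Then $\gamma_{K_\mu}=\rho_{\mu,W^*}$. We measure violations of a target margin $\gamma$ by
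$$L_\gamma(\mu)=\mathrm E\big(1-\gamma_{K_\mu}(x,y)/\gamma\big)_+ .$$
This quantity vanishes exactly when $\gamma_{K_\mu}\ge\gamma$ almost surely. For $\gamma=\sup\gamma_{K_\mu}$, it is the error bound in Proposition 1 of Cortes et al. (2013).

Two obstacles stand in the way of using fewer than $1/\gamma^2$ labels. The proofs are in the appendix.

**Proposition 1.** *There is a constant $m_0$ with the following property. If $m_0\le m\le(48\gamma)^{-2}$, there is a balanced binary problem with $\gamma_K\ge\gamma$ on which, with probability at least $1/10$, the SVM without offset has error at least $1/5$ for every value of its regularization parameter.*

This covers M³K, which is the SVM when $p=1$. It also covers the mean classifier $\sum_iy_i\Phi(x_i)$, which is the SVM under strong regularization.

**Proposition 2.** *Let $\gamma\le1/32$ and $M\le1/(48\gamma^2)$. There is a symmetric similarity function $|K|\le1$, not PSD, such that every learner has expected error at least $1/40$ on some balanced binary problem with $\gamma_K\ge\gamma$.*

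An improvement therefore needs a different algorithm, and that algorithm must exploit positive semi-definiteness.

## 4. Algorithms

The idea is simplest with two classes. From $n$ labels, the class means can be estimated with squared error $1/n$. A perceptron *started at this estimate* makes only $O(1/(\gamma^2n))$ mistakes, so $n$ more labels give error $O(1/(\gamma n)^2)$. Conversely, a classifier with error $\epsilon$, applied to the unlabeled data, lets us estimate the means with squared error $\epsilon/n$. Alternating the two steps maps $\epsilon$ to $O(\epsilon/(\gamma n)^2)$, which is a contraction once $n\ge C/\gamma$.

The separate steps are known. The first combines perceptrons with exponential weights (Freund & Schapire, 1997), as in online multiple kernel learning (Jin et al., 2010). The second is the difference estimator of survey sampling (Cassel et al., 1976), also used in prediction-powered inference (Angelopoulos et al., 2023). Their alternation resembles variance reduction in optimization (Johnson & Zhang, 2013).

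### 4.1. Multiple kernel perceptron

Let $\mathcal W$ be the set of arrays with $\|w_{k,y}\|\le1$ for all $k,y$. When $p=1$, we also allow $\mathcal W$ to be the whole space.

The routine $\mathrm{Perc}(W)$ has a parameter $\theta>0$. It starts from $W\in\mathcal W$ and uniform $\mu$, and reads examples one at a time. Suppose it predicts $\hat y\ne y$ on $(x,y)$. Let $z_k$ be the row with $\Phi_k(x)$ in position $y$, $-\Phi_k(x)$ in position $\hat y$, and zeros elsewhere, and let $g_k=\langle W_k,z_k\rangle$. The routine sets
$$\mu_k\leftarrow\mu_ke^{\theta g_k/8},\qquad W_k\leftarrow W_k+\tfrac\theta4z_k,$$
then normalizes $\mu$ and projects $W$ onto $\mathcal W$. At the end, it returns the classifier it held just before a uniformly random example.

### 4.2. Mean-corrected perceptron (MCP) algorithm

Form a *pool* $P$ from $\lfloor m/2\rfloor$ labeled points and all the unlabeled points. Its size is $M_0=\lfloor m/2\rfloor+u$. In the analysis, unlabeled points carry their hidden labels, and $P$ also denotes the empirical distribution of the pool.

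We can simulate $\lfloor m/2\rfloor$ independent *labeled* draws from $P$ as follows. First draw that many indices independently and uniformly from $\{1,\dots,M_0\}$. Then order the pool, by a permutation depending only on these indices, so that every index drawn holds a labeled point. Given the indices, the ordered pool is still an i.i.d. sample from $D$. It is therefore independent of the indices, as required.

Let $\Psi(x,y)$ be the array with entry $(\Phi_k(x),1)$ in position $(k,y)$ for every $k$, and zeros elsewhere. Let $S=\mathrm E_P\Psi(x,y)$, which the learner cannot compute. The algorithm uses a map $F$ from estimates of $S$ to $\mathcal W$, specified in Section 5. This map may depend on the inputs in the pool.

**Algorithm MCP$(F,\theta,n)$.** Set $W^0=0$ and $J=\lfloor m/(4n)\rfloor$. For $j=1,\dots,J$:

1. Run $\mathrm{Perc}(W^{j-1})$ on $n$ new draws from $P$ to obtain $f_j$.
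2. With $n$ further draws $(x_t,y_t)$, compute
$$\widehat S_j=\mathrm E_P\Psi(x,f_j(x))+\frac1n\sum_{t=1}^n\big[\Psi(x_t,y_t)-\Psi(x_t,f_j(x_t))\big],\qquad W^j=F(\widehat S_j).$$

Finally, run $\mathrm{Perc}(W^J)$ on the $\lceil m/2\rceil$ labeled points outside the pool, and return its output $\hat f$.

## 5. Generalization bounds

We first analyze MCP for a general map $F$, and then choose $F$ in two ways.

### 5.1. A general bound

Fix $\mu\in\Delta_1$, a nonempty deterministic set $\mathcal C\subseteq\mathcal W$, and a function $\varphi$ such that, for $D$-almost every $(x,y)$,
$$\sup_{V\in\mathcal C}\big(1-\rho_{\mu,V}(x,y)/\theta\big)_+\le\varphi(x,y).\tag{1}$$
Write $d(W)=\inf_{V\in\mathcal C}\|W-V\|_\mu$. The algorithm knows none of these objects.

**Lemma 1.** *Suppose (1) holds $Q$-almost surely. On $n$ independent draws from $Q$, the output $f$ of $\mathrm{Perc}(W)$ satisfies*
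$$\mathrm E\,R_Q(f)\le2\,\mathrm E_Q\varphi+\frac{4d(W)^2+16\log p}{\theta^2n}.$$

*Proof.* Index the mistakes by $t=1,\dots,T$, and fix $V\in\mathcal C$. We have $\|z_k^t\|^2\le2$, and projection does not increase the distance to $V_k$. Expanding $\|W_k^t+\frac\theta4z_k^t-V_k\|^2$ and summing over $t$ therefore gives
$$\sum_t\langle V_k,z^t_k\rangle\le\sum_tg_k^t+\frac2\theta\|V_k-W_k\|^2+\frac{\theta T}4 .$$
On a mistake, $\mu^t\cdot g^t\le0$. If $p>1$, then $|g^t_k|\le2$, and Hoeffding's lemma gives $\log\sum_k\mu_k^te^{\theta g_k^t/8}\le\theta^2/32$. These logarithms sum to $\log\big(\frac1p\sum_k\exp(\frac\theta8\sum_tg_k^t)\big)$. Hence, for every $k$,
$$\sum_tg_k^t\le\frac{8\log p}\theta+\frac{\theta T}4 .$$
This also holds when $p=1$, since then $g^t\le0$.

By (1), $\sum_k\mu_k\langle V_k,z_k^t\rangle\ge\theta(1-\varphi(x_t,y_t))$. Averaging the two displays with weights $\mu_k$ yields
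$$T\le2\sum_t\varphi(x_t,y_t)+\frac{4\|V-W\|_\mu^2+16\log p}{\theta^2}.$$
Take the infimum over $V$ and use $\mathrm E\,R_Q(f)=\mathrm E\,T/n$. □

**Lemma 2.** *Suppose there are a number $\Lambda$ and a function $Z$ of the fully labeled pool such that*
$$d(F(S'))\le Z+\Lambda\|S'-S\|_\mu\quad\text{for all }S'.\tag{2}$$
*If $n\ge8\Lambda/\theta$, then MCP satisfies*
$$\mathrm E\,R(\hat f)\le3\,\mathrm E_D\varphi+2^{-J}\min\Big\{1,\frac{8d(0)^2}{\theta^2m}\Big\}+\frac{32\,\mathrm EZ^2+64\log p}{\theta^2m}.$$
*When $J=0$, the term in $Z$ may be omitted.*

*Proof.* For $J=0$, use Lemma 1 and $R\le1$. Now let $J\ge1$, so that $m\ge4n$. Condition on the pool, and put
$$d_j^2=\mathrm E[d(W^j)^2\mid P],\qquad \epsilon_j=\mathrm E[R_P(f_j)\mid P].$$
Given $f_j$, the estimate $\widehat S_j$ has mean $S$. Each of its $n$ independent correction terms vanishes unless $f_j$ errs, and has squared seminorm at most $4$. Thus $\mathrm E[\|\widehat S_j-S\|_\mu^2\mid P]\le4\epsilon_j/n$. By (2) and Lemma 1,
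$$d_j^2\le2Z^2+\frac{8\Lambda^2}n\epsilon_j\le2Z^2+\frac{\theta^2n}8\epsilon_j,\qquad \epsilon_j\le2\,\mathrm E_P\varphi+\frac{4d_{j-1}^2+16\log p}{\theta^2n}.$$
It follows that $d_j^2\le\frac12d_{j-1}^2+b$, where $b=2Z^2+\frac14\theta^2n\,\mathrm E_P\varphi+2\log p$. Since $\epsilon_1\le1$, we also have $d_1^2\le b+\theta^2n/8$. Therefore
$$d_J^2\le2b+2^{-J}\min\{d(0)^2,\ \theta^2n/4\}.$$
The final examples are independent of $W^J$, so Lemma 1 gives
$$\mathrm E\,R(\hat f)\le2\,\mathrm E_D\varphi+\frac{8\,\mathrm Ed_J^2+32\log p}{\theta^2m}.$$
Substituting the bound on $d_J^2$ and using $4n\le m$ completes the proof. □

When $J\ge1$ we have $M_0\ge M/3$. The next lemma, proved in the appendix, will be used to bound $Z$.

**Lemma 3.** *Let $\bar\xi$ be the average of $N$ i.i.d. centered vectors in a separable Hilbert space, with $\|\xi\|\le b$ and $\mathrm E\|\xi\|^2\le\sigma^2$. For $0\le t\le\sigma^2/b$,*
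$$\mathrm E(\|\bar\xi\|-t)_+^2\le\frac{3\sigma^2}Ne^{-Nt^2/(8\sigma^2)}.$$

### 5.2. Kernel margin bounds for multiple kernel learning

Define $F$ entry by entry. It maps $(v,q)$ to the projection of $v/q$ onto the unit ball if $q>0$, and to $0$ otherwise. All weight vectors then stay in the span of the sample features, so MCP can be run with polynomially many kernel evaluations and arithmetic operations.

**Theorem 1.** *Let $0<\gamma\le2$, and suppose $\pi_y\ge\pi>0$ for all $y$. With this $F$, $\theta=\gamma/2$ and $n=\lceil64/(\pi\gamma)\rceil$, MCP satisfies*
$$\mathrm E\,R(\hat f)\le6\min_{\mu\in\Delta_1}L_\gamma(\mu)+2e^{-a\pi\gamma m}+\frac{Cc}{\pi\gamma^2mM}e^{-a\pi\gamma^2M}+\frac{256\log p}{\gamma^2m}.$$

*Proof.* Fix $\mu$, and let
$$\mathcal C=\{V\in\mathcal W:\ \|v_{k,y}-w^*_{k,y}\|\le\gamma/4\text{ for all }k,y\}.$$
Every $V\in\mathcal C$ has $\rho_{\mu,V}\ge\gamma_{K_\mu}-\gamma/2$. So (1) holds with $\varphi=2(1-\gamma_{K_\mu}/\gamma)_+$.

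Let $S^*=\mathrm E_D\Psi$, whose entries are $(\pi_yw^*_{k,y},\pi_y)$. Consider an entry $(v,q)$ of $S'$ at distance $\delta$ from $S^*_{k,y}$. If $q\ge\pi_y/2$, then
$$\|v/q-w^*_{k,y}\|\le\frac{\|v-\pi_yw^*_{k,y}\|+|q-\pi_y|}q\le\frac{4\delta}{\pi_y}.$$
Otherwise $4\delta/\pi_y\ge2$, the diameter of the unit ball. In both cases $\|F(S')_{k,y}-w^*_{k,y}\|\le4\delta/\pi_y$. Moving each entry along the segment toward $w^*_{k,y}$ shows that
$$d(F(S'))^2\le\sum_{k,y}\mu_k\frac{16}{\pi_y^2}\Big(\|S'_{k,y}-S^*_{k,y}\|-\frac{\gamma\pi_y}{16}\Big)_+^2 .$$
Let $Z^2$ be the right-hand side at $S'=S$. The triangle inequality gives (2) with $\Lambda=4/\pi$.

Apply Lemma 3 to each entry, with $b=2\sqrt2$, $\sigma^2=2\pi_y$ and $t=\gamma\pi_y/16$. This gives
$$\mathrm EZ^2\le\sum_y\frac{96}{\pi_yM_0}e^{-\pi_y\gamma^2M_0/4096}.$$
The theorem now follows from Lemma 2 and $2^{-J}\le2e^{-a\pi\gamma m}$. □

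Consider one kernel, balanced classes and $L_\gamma=0$. Without unlabeled data, the bound is of order $(c/(\gamma m))^2$ throughout $c/\gamma\le m\le c/\gamma^2$, a range in which the earlier guarantees are vacuous. Unlabeled data replace one of the two factors $m$ by $M$.

### 5.3. Bounds for regularized kernel machines

Let $p=1$. Call a loss $\ell\colon\mathbb R^c\times\mathcal Y\to\mathbb R$ *admissible* if it is convex in the scores, is invariant under relabeling the classes, and has only subgradients of the form
$$g=-\sum_{y'\ne y}\alpha_{y'}(e_y-e_{y'}),\qquad\alpha_{y'}\ge0,\qquad A:=\sum_{y'\neq y}\alpha_{y'}\le1.\tag{3}$$
The multi-class hinge loss of Crammer & Singer (2001) and the multinomial logistic loss are admissible. The solution of the corresponding kernel machine on infinitely many labels is
$$W_\lambda=\operatorname*{argmin}_W\ \mathrm E\,\ell(W\Phi(x),y)+\tfrac\lambda2\|W\|^2.$$

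For losses that are linear in the label, the risk depends on the labels only through $S$ (cf. Patrini et al., 2016). We reduce to that case with a convex majorant. Let $\Omega(v)=\max_y[\ell(v,y)+2v_y]$, let $\mathcal W$ be the whole space, and set
$$F(S')=\operatorname*{argmin}_W\ \mathrm E_P\,\Omega(W\Phi(x))-2\langle W,S'\rangle+\tfrac\lambda2\|W\|^2.\tag{4}$$
The inner product ignores the last coordinate of each entry of $S'$.

**Theorem 2.** *Let $\ell$ be admissible. Suppose that $\rho_{W_\lambda}\ge\tau>0$ almost surely and that $\|W_\lambda\|\le\tau/\rho$. Put $\beta=\lambda\tau$. With the map (4), $\theta=\tau/2$ and $n=\lceil32/\beta\rceil$, MCP satisfies*
$$\mathrm E\,R(\hat f)\le\frac C{\rho^2m}\Big[e^{-a\beta m}+\frac{e^{-a\beta\rho^2M}}{\beta M}\Big].$$

*Proof.* Suppose $v_y\ge v_{y'}$. Exchanging these two scores subtracts $(v_y-v_{y'})(e_y-e_{y'})$ from $v$. By symmetry and (3),
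$$\ell(v,y')\le\ell(v,y)+2(v_y-v_{y'}).$$
So the majorant $\tilde\ell(v,y)=\Omega(v)-2v_y\ge\ell(v,y)$ equals $\ell(v,y)$ whenever $v_y$ is a largest score. At such points, every subgradient of $\ell$ is a subgradient of $\tilde\ell$.

For convex, uniformly Lipschitz integrands on a separable space, each subgradient of the expectation is an expectation of subgradients (Clarke, 1983, Theorem 2.7.2). Hence there are subgradients $g(x,y)$ of $\ell(\cdot,y)$ at $W_\lambda\Phi(x)$ such that
$$\xi=\lambda W_\lambda+g\otimes\Phi(x)$$
has mean zero. Taking the inner product of $\mathrm E\xi=0$ with $W_\lambda$ and using (3) gives $\lambda\|W_\lambda\|^2\ge\tau\,\mathrm EA$. Since $\|g\|^2\le2A^2\le2A$,
$$\|\xi\|\le2\sqrt2,\qquad\mathrm E\|\xi\|^2\le2\,\mathrm EA\le2\beta/\rho^2 .$$

At $S'=S$, the objective in (4) is the regularized $\tilde\ell$-risk on the pool. By the first paragraph, the pool average $\bar\xi$ is a subgradient of this objective at $W_\lambda$. Strong convexity gives $\|F(S)-W_\lambda\|\le\|\bar\xi\|/\lambda$, and also shows that $F$ is $(2/\lambda)$-Lipschitz.

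Let $\mathcal C$ be the ball of radius $\tau/4$ around $W_\lambda$. Then (1) holds with $\varphi=0$, and $d(0)\le\tau/\rho$. Condition (2) holds with $\Lambda=2/\lambda$ and $Z=(\|\bar\xi\|-\beta/4)_+/\lambda$. Since $\tau\le\sqrt2\|W_\lambda\|$, we have $\rho\le\sqrt2$, so Lemma 3 applies with $t=\beta/4$. It gives
$$\frac{\mathrm EZ^2}{\theta^2}\le\frac{24}{\beta\rho^2M_0}e^{-\beta\rho^2M_0/256}.$$
Lemma 2 completes the proof. □

The bound does not depend on the number of classes or on their probabilities. Its hypothesis holds for every problem that is separable with a margin.

**Proposition 3.** *Suppose some $W$ has margin at least $1$ almost surely, and let $W^\circ$ be the one of least norm. For the hinge loss and all sufficiently small $\lambda$, the hypothesis of Theorem 2 holds with $\tau=1/2$ and $\rho=1/(2\|W^\circ\|)$.*

*Proof.* Comparing objectives shows that $\|W_\lambda\|\le\|W^\circ\|$ and that the hinge risk of $W_\lambda$ is at most $\lambda\|W^\circ\|^2/2$. By weak lower semicontinuity, every weak limit point as $\lambda\to0$ has zero risk and norm at most $\|W^\circ\|$. It therefore equals $W^\circ$. Weak convergence and the norm bound imply $\|W_\lambda-W^\circ\|\to0$, so the margins converge uniformly. □

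The worst-case rate $1/(\rho^2m)$ is thus needed only until $m$ is of order $1/\lambda$, where $\lambda$ is a regularization level at which the population SVM separates the data with constant margin.

## 6. Lower bounds

Our hard distributions are built from *blocks*. A block of mass $r$ is specified by two classes $y^+,y^-$ and a distribution $Q$ on a unit ball. An example from the block is $(\varepsilon z,y^\varepsilon)$, where $z\sim Q$ and $\varepsilon$ is a uniform sign. Different blocks lie in orthogonal subspaces, and the kernel is linear. We write $\bar w=\mathrm E_Qz$.

**Lemma 4.** *Let $\gamma\le1/32$ and $0<r\le1$. There is a random choice of $Q$ such that $\gamma\le\langle\bar w,z\rangle\le9\gamma$ on the support of $Q$, and the following holds. If $Q$ is drawn independently of the rest of $D$, its block contributes at least*
$$ar\min\Big\{1,\ e^{-8r\gamma m}+\frac{e^{-72r\gamma^2M}}{r^2\gamma^2mM}\Big\}$$
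*to the expected error of every learner.*

*Proof.* Let $N\ge2$, let $e_0,\dots,e_N$ be orthonormal, and let $s\in\{\pm1\}^N$ be uniform. To draw $z$, choose $j\in\{1,\dots,N\}$ uniformly. With probability $q$, output the *probe* $z=s_je_j$. Otherwise output
$$z=(\sqrt\kappa\,e_0+\zeta e_j)/\sqrt2,$$
where $\zeta$ is a random sign with mean $\delta s_j$. Then
$$\bar w=(1-q)\sqrt{\kappa/2}\;e_0+\omega\sum_js_je_j,\qquad\omega=\frac{q+(1-q)\delta/\sqrt2}N .$$
If $q<1$, take $\kappa=4\omega/(1-q)$. Then $\langle\bar w,z\rangle$ equals $\omega$ on probes and $2\omega\pm\omega/\sqrt2$ on the other points, so it lies in $[\omega,3\omega]$.

Fix $j$, the other signs and the rest of $D$, and compare the two values of $s_j$. The Hellinger affinity of the two laws of a labeled example is at least $1-\frac rN(q+(1-q)\delta^2)$. An unlabeled probe carries no information about $s_j$, so the affinity for an unlabeled example is at least $1-r\delta^2/N$. Affinities multiply over independent examples, and $1-x\ge e^{-2x}$ on $[0,\frac12]$.

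A test between two laws of affinity $H$ has average error at least $H^2/4$. The learner's prediction at $e_j$, or at $-e_j$, is such a test. Summing over $j$, the probes contribute an error of at least
$$\frac{rq}4\exp\Big(-\frac{4r(qm+\delta^2M)}N\Big).\tag{5}$$

We use two choices of parameters. First take $q=1$, $\delta=0$ and $N=\lfloor1/\gamma\rfloor$. Then $\omega\in[\gamma,2\gamma]$, and (5) is at least $\frac r4e^{-8r\gamma m}$. This proves the lemma when $r\gamma m<8$.

When $r\gamma m\ge8$, we may instead take
$$N=1+\Big\lceil\frac1{r\gamma^2M}\Big\rceil,\qquad\delta=3N\gamma,\qquad q=\frac N{rm}.$$
Here $N\gamma\le3/16$, so $\delta\le1$ and $q\le1/2$. Also $\omega=\frac1{rm}+\frac3{\sqrt2}(1-q)\gamma\in[\gamma,3\gamma]$, and $\kappa\le24\gamma\le1$. The exponent in (5) is at least $-40-72r\gamma^2M$, and $q\ge1/(r^2\gamma^2mM)$. The better of the two choices gives the claim. □

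For multiple kernels we need a standard consequence of Khintchine's inequality.

**Lemma 5.** *Let $h\ge4$ be a power of two, and let $b\ge1$ be an integer. There are $2^bh^4$ vectors $g_k\in\{\pm1\}^{bh}$ whose convex hull contains $s/\sqrt{3h}$ for every $s\in\{\pm1\}^{bh}$.*

*Proof.* Polynomials of degree at most three over the field with $h$ elements give $h^4$ vectors $\chi_o\in\{\pm1\}^h$ whose coordinates are uniform and four-wise independent when $o$ is uniform. The second and fourth moments, together with Hölder's inequality, give
$$\mathrm E_o|\langle\chi_o,v\rangle|\ge\|v\|_2/\sqrt3\ge\|v\|_1/\sqrt{3h}.$$
The left-hand side is the support function of the convex set $\{\mathrm E_o[t_o\chi_o]:|t_o|\le1\}$. That set therefore contains $[-1,1]^h/\sqrt{3h}$.

For $k=(o,\sigma)$ with $\sigma\in\{\pm1\}^b$, let $g_k(i,l)=\sigma_i\chi_o(l)$. Given $s$, represent the $i$th row of $s/\sqrt{3h}$ by coefficients $t^i_o$. Draw $o$ uniformly, and then draw $\sigma$ with $\mathrm E[\sigma_i\mid o]=t_o^i$. This gives $\mathrm E\,g_k=s/\sqrt{3h}$. □

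**Theorem 3.** *Let $c\ge2$, $\gamma\le1/32$, $m\ge1$ and $u\ge0$. Let $p=1$ or $p\ge\gamma^{-9}$. There are $p$ base kernels such that every learner, on some distribution with equiprobable classes and $\min_\mu L_\gamma(\mu)=0$, has*
$$\mathrm E\,R(\hat f)\ge a\min\Big\{1,\ e^{-C\gamma m/c}+\frac{c^2}{\gamma^2mM}e^{-C\gamma^2M/c}+\frac{\log p}{\gamma^2m}\Big\}.$$
*Without the last term, the bound holds for every $p$.*

*Proof.* It suffices to treat the first two terms and the last term separately. In both cases, group the classes into $\lfloor c/2\rfloor$ pairs, which have total mass at least $2/3$. If a class is left over, represent it by a single unit vector orthogonal to all other features.

For the first two terms, let all the base kernels be linear. Give each pair an independent block from Lemma 4, with $r=2/c$. A point has average similarity $\langle\bar w,z\rangle\ge\gamma$ to its own class, the negative of this to the paired class, and zero to the others. Summing the bound of Lemma 4 over the blocks gives the claim.

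For the last term, let $h$ be the largest power of two not exceeding $1/(12\gamma^2)$, and let $b=\lfloor\log_2(p/h^4)\rfloor\ge\frac19\log_2p$. Then $N=bh\ge a(\log p)/\gamma^2$. Take the vectors $g_k$ of Lemma 5, repeating some so that there are $p$ of them. Draw one uniform $s\in\{\pm1\}^N$, shared by all pairs, and put $q=\min\{1/4,N/m\}$.

Give each pair its own unit vector $e$, orthogonal to those of the other pairs. Within the pair, draw a uniform sign $\varepsilon$, and then one of two kinds of example:

- With probability $1-q$, the input is an *anchor* $(0,\varepsilon)$, with $\Phi_k=\varepsilon e$ and label $y^\varepsilon$.
- With probability $q$, it is a *probe* $(j,\varepsilon)$, with $j\in\{1,\dots,N\}$ uniform, $\Phi_k=\varepsilon g_k(j)e$ and label $y^{\varepsilon s_j}$.

The two class means under $K_k$ are $\pm A_ke$, where $A_k=1-q+\frac qN\sum_js_jg_k(j)\in[\frac12,1]$. Choose $\nu\in\Delta_1$ with $\sum_k\nu_kg_k=s/\sqrt{3h}$, and let $\mu_k\propto\nu_k/A_k$. The normalizing sum is at most $2$. Under $K_\mu$, anchors thus have kernel margin at least $1/2$, and probes have kernel margin at least $1/\sqrt{12h}\ge\gamma$.

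The marginal distribution of the inputs does not depend on $s$. So $s_j$ remains uniform unless a labeled probe with index $j$ is observed. The expected error is therefore at least $\frac23\cdot\frac q2(1-q/N)^m\ge aq$. □

With $\pi=1/c$, Theorems 1 and 3 match term by term, up to universal constants in the factors and exponents. Theorem 2 is optimal in the same sense, already for the binary SVM.

**Theorem 4.** *Let $\rho\le1/18$, $0<\beta\le9\rho^2$, $m\ge1/\beta$ and $u\ge0$. For every learner, there is a binary distribution that satisfies the hypothesis of Theorem 2 for the hinge loss, with $\tau=1/9$ and $\lambda=9\beta$, and on which*
$$\mathrm E\,R(\hat f)\ge\frac a{\rho^2m}\Big[e^{-C\beta m}+\frac{e^{-C\beta\rho^2M}}{\beta M}\Big].$$

The restriction on $\beta$ loses only a constant factor, since the hinge loss always has $\lambda\|W_\lambda\|^2\le2$.

*Proof.* Take a block from Lemma 4 with $\gamma=9\rho^2$ and $r=\beta/(18\rho^2)\le1/2$. Put the remaining mass on a block with the same two classes, in which $z$ is a fixed unit vector $e_*$.

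The population SVM has the form $W_\lambda=(w/2,-w/2)$, where $w$ minimizes $\mathrm E(1-\langle w,z\rangle)_++\frac\lambda4\|w\|^2$. We claim that $w=\bar w/(9\gamma)+e_*$. This vector has margins in $[1/9,1]$ on the first block and margin $1$ on the second. Moreover,
$$\tfrac\lambda2w=r\bar w+\tfrac\lambda2e_*=\mathrm E[\alpha z],$$
where $\alpha=1$ on the first block and $\alpha=\lambda/(2-2r)\le1$ on the second. These are the optimality conditions, which proves the claim.

Since $\|\bar w\|^2=\mathrm E_Q\langle\bar w,z\rangle\le9\gamma$, we have $\|W_\lambda\|^2\le\frac12(\frac1{9\gamma}+1)\le\frac1{9\gamma}=\tau^2/\rho^2$. The bound now follows from Lemma 4, using $r\gamma=\beta/2$ and $\beta m\ge1$. □

## 7. Conclusion

Under a kernel margin $\gamma$, learning becomes possible at $1/\gamma$ labels per class. This is quadratically earlier than for the SVM or for general similarity functions. The same mechanism sharpens the classical margin bound for every separable problem, and in both settings it gives the optimal trade-off between labeled and unlabeled data. The results also separate the two costs of multiple kernel learning: unlabeled data reduce the cost of learning the predictor, but in the worst case they do not reduce the cost of learning the kernel.

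Our bounds are in expectation, and label noise enters only through $L_\gamma$ in Theorem 1. The optimal excess risk under bounded label noise remains open, as does the exact cost of learning the kernel when $1<p<\gamma^{-9}$.

## A. Proof of Lemma 3

If $N\sigma^2\le b^2$, then $Nt^2/\sigma^2\le1$, and the bound $\mathrm E\|\bar\xi\|^2\le\sigma^2/N$ suffices. Otherwise, expanding the fourth power gives
$$\mathrm E\|\bar\xi\|^4\le\frac{3\sigma^4}{N^2}+\frac{b^2\sigma^2}{N^3}\le\frac{4\sigma^4}{N^2}.$$
Bernstein's inequality in Hilbert space (Pinelis, 1994) states that
$$\Pr[\|\bar\xi\|\ge t]\le2\exp\Big(-\frac{Nt^2}{2\sigma^2+2bt}\Big).$$
For $t\le\sigma^2/b$, this is at most $2e^{-Nt^2/(4\sigma^2)}$. Now apply the Cauchy–Schwarz inequality to $\|\bar\xi\|^21_{\|\bar\xi\|\ge t}$. □

## B. Proof of Proposition 1

Let $t=8\gamma$, so that $t^2m\le1/36$. Take $m_0\ge100$, so that $t\le1/60$. Let $N=\lceil t^{-4}\rceil$, and let $e_*,e_0,\dots,e_N$ be orthonormal. Use a single block in which, with $j$ uniform in $\{1,\dots,N\}$,
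$$2z=\begin{cases}e_0-e_*&\text{with probability }1/4\quad(\text{type }0),\\ te_0+e_*+e_j&\text{with probability }1/2\quad(\text{type }+),\\ te_0-e_*+e_j&\text{with probability }1/4\quad(\text{type }-).\end{cases}$$
The mean $\bar w$ has $e_*$-coordinate zero, $e_0$-coordinate at least $1/8$, and nonnegative other coordinates. Hence $\gamma_K=2\langle\bar w,z\rangle\ge t/8=\gamma$.

Consider the event that at least $(m+\sqrt m)/2$ examples have type $+$, at most $m/3$ have type $-$, and the sampled indices $j$ are distinct. As $m\to\infty$, the probability of the first condition tends to a limit above $0.15$, and that of the second tends to $1$. The third fails with probability at most $m^2/(2N)<0.001$. So the event has probability at least $1/10$ if $m_0$ is large enough. Assume that it occurs.

The SVM solution is $w=\sum_i\alpha_iz_i$ with $0\le\alpha_i\le C_0$, where $C_0$ is determined by the regularization parameter. Here $\alpha_i>0$ implies $\langle w,z_i\rangle\le1$, and $\alpha_i<C_0$ implies $\langle w,z_i\rangle\ge1$. Let $T_0,T_+,T_-$ be the sums of the $\alpha_i$ over each type, and put
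$$U=T_0+t(T_++T_-),\qquad V=T_+-T_--T_0.$$
Then $4\langle w,z_i\rangle$ equals $U-V$ for type $0$, and $tU\pm V+\alpha_i$ for type $\pm$. A point of type $-$ with an unseen index has margin $(tU-V)/4$. Such points have mass at least $1/5$, so it suffices to show that $V>tU$.

Suppose instead that $V\le tU$. All examples of type $+$ have the same coefficient $\alpha_+$, namely $4-tU-V$ clipped to $[0,C_0]$. If $\alpha_+=C_0$, then $V\ge C_0\sqrt m>C_0tm\ge tU$, a contradiction. Hence $\alpha_+\ge4-2tU$.

Every coefficient of type $-$ is at most $4$, so $T_-\le4m/3$. If $T_0>0$, then $U\le4+V\le4+tU$, so in all cases $T_0\le5$. It follows that
$$T_+\le tU+4m/3+5,\qquad U\le5+t(tU+8m/3+5).$$
The second inequality gives $tU\le1/2$, and so $\alpha_+\ge3$. The first then gives $3m/2\le T_+\le4m/3+5.5$, which is false for $m\ge100$. □

## C. Proof of Proposition 2

Take $h$ as in the proof of Theorem 3, and draw $s\in\{\pm1\}^h$ uniformly. Let $\nu$ be the law of $(o,\sigma)$ constructed in Lemma 5 for $b=1$, and let $\varepsilon$ be a uniform sign. With probability $3/4$, the example is an anchor $(o,\sigma,\varepsilon)$ with $(o,\sigma)\sim\nu$ and label $\varepsilon$. Otherwise it is a probe $(l,\varepsilon)$ with $l$ uniform and label $\varepsilon s_l$.

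Define $K$ to be $\varepsilon\varepsilon'$ between two anchors, $\varepsilon\varepsilon'\sigma\chi_o(l)$ between an anchor and a probe, and $0$ between two probes. The classes are balanced, so $\gamma_K(x,y)=2y\,\mathrm E[y'K(x,x')]$. This is at least $1$ on anchors, and equals $\frac32/\sqrt{3h}\ge\gamma$ on probes.

Each example consists of variables independent of $s$ and at most one further bit, which is either $\sigma$ or the label of a probe. The sample therefore carries at most $M\le h/2$ bits of information about $s$. The signs $s_l$ are independent, so it carries on average at most half a bit about each. By Fano's inequality and the concavity of entropy, the expected error rate on probes is at least $0.11$. Probes have mass $1/4$, which proves the claim. □
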